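\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,indentfirst}
\usepackage[margin=30truemm]{geometry}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\LL}{\mathscr L}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A Short Proof of the Free Energy Expansion\\ When Several Probability Distributions Are Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The accuracy of Bayesian inference is measured by the free energy and the generalization loss. Nagayasu and Watanabe found that these contain terms of orders $\sqrt n$ and $1/\sqrt n$ when finitely many different distributions in a model are equally close to the true one. We give a short proof of their theorem from two inequalities, both proved here. The first traps the marginal likelihood between deterministic integrals, and the second replaces a random walk by a Gaussian vector at bounded cost. Neither the standard form of the likelihood nor any limit theorem for empirical processes is used.
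\end{abstract}

\section{Introduction}

Statistical learning estimates an unknown true distribution from a sample by means of a parametric model. The distributions in the model that minimize the Kullback--Leibler divergence from the truth are called optimal, and their geometry governs the free energy and the generalization loss. For regular models, the classical results are those of Akaike \cite{Akaike} and Schwarz \cite{Schwarz}.

Singular models fall into two classes. In the first, many parameters may be optimal, but they all represent one distribution. Watanabe \cite{W01,W09,W10} showed that the free energy is then determined by the real log canonical threshold (RLCT) and its multiplicity.

In the second class, several different distributions are optimal. Nagayasu and Watanabe \cite{NW} showed that the free energy then acquires a term of order $\sqrt n$. Their derivation resolves the singularities around each optimal distribution and imports an asymptotic formula for the random marginal likelihood in terms of empirical processes. It then splits the free energy into three terms and estimates each.

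In this paper, we prove their theorem without computing the random marginal likelihood. Since the remainder is $O(1)$, it is enough to know that the empirical error lies between $1/2$ and $3/2$ times the average error, up to a small additive term. We obtain this by writing the log likelihood locally as an inner product and testing an inequality along analytic arcs. The free energy then reduces to the largest coordinate of a shifted random walk.

\section{Main Result}

Let $X,X_1,X_2,\dots$ be independent with density $q(x)$ on $\RR^N$. We write $\EE_X$ for the average over $X$ alone and $\EE$ for the total average. Let $p(x|w)$ be a model, continuous in $w$, and $\varphi(w)$ a prior density on a compact set $W\subset\RR^d$. For $\beta>0$, the marginal likelihood and the free energy are
\[
Z_n(\beta)=\int_W\prod_{j=1}^n p(X_j|w)^\beta\varphi(w)\,dw,\qquad F_n(\beta)=-\frac1\beta\log Z_n(\beta).
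\]
For $\beta=1$, let $p(x|X^n)$ be the posterior mean of $p(x|w)$. The generalization loss is $G_n(1)=-\EE_X[\log p(X|X^n)]$. We assume that $L(w)=-\EE_X[\log p(X|w)]$ is finite, and denote its minimum by $L_0$.

Suppose that there are $M<\infty$ optimal distributions $p_i(x)=p(x|w_{0i})$, where two densities that agree $q$-almost everywhere count as one. The vector
\[
D(X)=\Bigl(\log\frac{p_i(X)}{p_1(X)}\Bigr)_{i=1}^M
\]
has mean zero. Let $\LL=(\LL_1,\dots,\LL_M)$ be the centered Gaussian vector with the same covariance. For $i\ne j$, the difference $\LL_i-\LL_j$ has variance $\EE[(\log (p_i/p_j)(X))^2]>0$. Hence the index $i^*$ of the largest coordinate is almost surely unique. With $\lambda_i$ and $m_i$ denoting the RLCT and the multiplicity attached to $p_i$, put
\[
\mu=\EE[\max_i\LL_i],\qquad \alpha_i=\PP(i^*=i),\qquad
\hat\lambda=\sum_i\alpha_i\lambda_i,\qquad \hat m=\sum_i\alpha_im_i .
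\]

\begin{theorem}
Assume conditions (A)--(D) of Section 3. For every fixed $\beta>0$,
\begin{equation}\label{F}
\EE[F_n(\beta)]=nL_0-\mu\sqrt n+\frac1\beta\bigl(\hat\lambda\log n-(\hat m-1)\log\log n\bigr)+O(1).
\end{equation}
Here $\hat\lambda>0$ and $\hat m\ge1$, and $\mu>0$ if $M\ge2$. If $\EE[G_n(1)]$ has an asymptotic expansion, or merely if $\sqrt n\,(\EE[G_n(1)]-L_0)$ has a limit in $[-\infty,\infty]$, then
\begin{equation}\label{G}
\EE[G_n(1)]=L_0-\frac{\mu}{2\sqrt n}+o\Bigl(\frac1{\sqrt n}\Bigr).
\end{equation}
\end{theorem}

These are eqs.~(20) and (21) of \cite{NW}, with the constants of eqs.~(45)--(48) there. The Gaussian vector of \cite{NW} becomes ours when its first coordinate is subtracted from every coordinate, which changes neither $\mu$ nor $i^*$.

\section{Definitions and Notation}

Define
\[
K(w)=L(w)-L_0,\qquad f_i(x,w)=\log\frac{p_i(x)}{p(x|w)},\qquad K_{ni}(w)=\frac1n\sum_{j=1}^nf_i(X_j,w),
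\]
so that $\EE[K_{ni}(w)]=K(w)$ for every $i$. As in \cite{NW}, the parameter set is written as $W=W_1\cup\dots\cup W_M$, where the measurable set $W_i$ contains the parameters that represent $p_i$.

\medskip\noindent{\bf Conditions.} For each $i$, we assume the following.
\begin{itemize}
\item[(A)] The map $w\mapsto f_i(\cdot,w)$ extends to an $L^2(q)$-valued analytic function near the closure of $W_i$. That is, around each point it is a power series that converges absolutely in norm.
\item[(B)] There is $c_0>0$ such that $K(w)\ge c_0\,\EE_X[f_i(X,w)^2]$ for all $w\in W_i$.
\item[(C)] $\EE[|D_i(X)|^3]<\infty$.
\item[(D)] $K$ has RLCT $\lambda_i>0$ and multiplicity $m_i\ge1$ on $W_i$. That is, the integral $J_i(t)=\int_{W_i}e^{-tK(w)}\varphi(w)\,dw$ satisfies
\[
\log J_i(t)=-\lambda_i\log t+(m_i-1)\log\log t+O(1)\qquad(t\to\infty).
\]
\end{itemize}

Condition (B) is the relatively finite variance assumed in \cite{NW}. The others come with the singular learning theory that \cite{NW} invokes. Its fundamental conditions \cite[Section 3]{W13} ask for analyticity in $L^s(q)$ near $W$ with $s\ge6$. This implies (A), and also (C) because $D_i=-f_1(\cdot,w_{0i})$.

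Condition (D) involves no sample and serves to define the constants in \eqref{F}. It agrees with the definition by zeta functions in the usual setting, where $W_i$ is compact and cut out by finitely many analytic inequalities, $\varphi$ is an analytic function times a positive smooth one, and $\{K=0\}$ has measure zero. There, if the largest pole of $\int_{W_i}K^z\varphi\,dw$ is $-\lambda_i$ and has order $m_i$, then (D) holds \cite[Theorem 2.10]{Lin}.

We use one classical fact from real analytic geometry (\cite{Loj}; see \cite[Section 3]{Milnor} for the algebraic case).

\medskip\noindent{\bf Curve selection lemma.} {\it Let $g$ be real analytic near $0\in\RR^k$, and suppose that $0$ is in the closure of $\{g>0\}$. Then there is a real analytic arc $z:(-\epsilon,\epsilon)\to\RR^k$ with $z(0)=0$ and $g(z(s))>0$ for $0<s<\epsilon$.}

\medskip
Throughout, $C$ denotes a constant that is independent of $n$ and may change from line to line.

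\section{Asymptotic Properties of Free Energy}

We first compare the empirical error with the average error.

\begin{lemma}\label{one}
Under (A) and (B), there are random variables $R_n\ge0$ with $\sup_n\EE[R_n]<\infty$ such that, almost surely, for all $i$ and all $w\in W_i$,
\[
n|K_{ni}(w)-K(w)|\le\frac n2K(w)+R_n .
\]
\end{lemma}

\begin{proof}
By compactness, it suffices to treat one $i$ and a neighborhood of one point of the closure of $W_i$, since finitely many variables $R_n$ can be added. Take this point as the origin. By (A), $f_i(\cdot,w)=\sum_\gamma a_\gamma w^\gamma$, where $\gamma$ runs over multi-indices and $\sum_\gamma r^{|\gamma|}\|a_\gamma\|_{L^2(q)}<\infty$ for some $r>0$. Put
\[
Y(x)=\bigl(r^{|\gamma|}a_\gamma(x)\bigr)_\gamma,\qquad v(w)=\bigl(r^{-|\gamma|}w^\gamma\bigr)_\gamma .
\]
In the Hilbert space $\ell^2$, we have $\EE[\|Y(X)\|^2]<\infty$, the function $v$ is analytic near $0$, and
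\begin{equation}\label{linear}
f_i(X,w)=\langle Y(X),v(w)\rangle\quad\text{almost surely.}
\end{equation}
The continuous quadratic form $Q(u)=\EE[\langle Y(X),u\rangle^2]$ vanishes exactly on a closed subspace $\mathcal N$. Replace $v$ by its orthogonal projection onto $\mathcal N^\perp$. This preserves analyticity and \eqref{linear}. Both sides of \eqref{linear} are continuous in $w\in W_i$, so the exceptional null set can be chosen independently of $w$.

We claim that
\begin{equation}\label{key}
\|v(w)\|^2\le C\,Q(v(w))\quad\text{for all $w$ near $0$.}
\end{equation}
If not, $(w,t)=(0,0)$ is in the closure of the set where the analytic function $t\|v(w)\|^2-Q(v(w))$ is positive. Curve selection gives an analytic arc $(w(s),t(s))$ starting at $(0,0)$ with
\[
Q(v(w(s)))<t(s)\,\|v(w(s))\|^2\qquad(0<s<\epsilon).
\]
The analytic function $v(w(s))$ is not identically zero, so $v(w(s))=s^k(u+o(1))$ for some $k\ge0$ and some nonzero $u\in\mathcal N^\perp$. Dividing by $s^{2k}$ and letting $s\to0$ gives $Q(u)=0$, that is, $u\in\mathcal N$. This contradiction proves \eqref{key}.

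By \eqref{linear}, \eqref{key} and (B), we have $\|v(w)\|^2\le CK(w)$ for $w\in W_i$ near $0$. With $\Delta_n=\sum_{j=1}^n(Y(X_j)-\EE[Y(X)])$, it follows that
\[
n|K_{ni}(w)-K(w)|=|\langle\Delta_n,v(w)\rangle|\le\|\Delta_n\|\sqrt{CK(w)}\le\frac n2K(w)+\frac{C\|\Delta_n\|^2}{2n}.
\]
Take the last term as $R_n$. Its mean is bounded because $\EE[\|\Delta_n\|^2]\le n\EE[\|Y(X)\|^2]$.
\end{proof}

The second inequality concerns the random walk $S_n=D(X_1)+\dots+D(X_n)$. It is a known form of the central limit theorem \cite{Raic}, and a short proof is given in the Appendix.

\begin{lemma}\label{two}
Under (C), $\bigl|\EE[h(S_n)]-\EE[h(\sqrt n\LL)]\bigr|\le C$ for all $n$ and all $1$-Lipschitz functions $h:\RR^M\to\RR$.
\end{lemma}

\begin{proof}[Proof of the Theorem]
Let $n\ge3$ and $c_{ni}=\beta^{-1}(\lambda_i\log n-(m_i-1)\log\log n)$. By Lemma \ref{one},
\[
e^{-\beta R_n}J_i(3\beta n/2)\le\int_{W_i}e^{-n\beta K_{ni}(w)}\varphi(w)\,dw\le e^{\beta R_n}J_i(\beta n/2),
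\]
and by (D), both $J_i(3\beta n/2)$ and $J_i(\beta n/2)$ equal $\exp(-\beta c_{ni}+O(1))$. Moreover,
\[
\sum_{j=1}^n\log p(X_j|w)=\sum_{j=1}^n\log p_1(X_j)+S_{ni}-nK_{ni}(w).
\]
The integral $Z_n(\beta)$ lies between the largest of its $M$ parts over the sets $W_i$ and $M$ times that part. Therefore
\begin{equation}\label{max}
\Bigl|F_n(\beta)+\sum_{j=1}^n\log p_1(X_j)+\max_i(S_{ni}-c_{ni})\Bigr|\le R_n+C .
\end{equation}
Take expectations and apply Lemma \ref{two} to $h(x)=\max_i(x_i-c_{ni})$. This gives
\begin{equation}\label{gauss}
\EE[F_n(\beta)]=nL_0-\EE\bigl[\max_i(\sqrt n\LL_i-c_{ni})\bigr]+O(1).
\end{equation}

Put $b_n=\max_{i,j}|c_{ni}-c_{nj}|=O(\log n)$. The maximum in \eqref{gauss} exceeds its $i^*$th term by at most $b_n$. It equals that term unless $|\LL_i-\LL_j|\le b_n/\sqrt n$ for some $i\ne j$. This event has probability $O(b_n/\sqrt n)$, since each $\LL_i-\LL_j$ has a bounded density. Hence
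\[
\EE\bigl[\max_i(\sqrt n\LL_i-c_{ni})\bigr]=\mu\sqrt n-\sum_i\alpha_ic_{ni}+O(b_n^2/\sqrt n),
\]
which proves \eqref{F}. The numbers $\hat\lambda$ and $\hat m$ are weighted averages, so $\hat\lambda>0$ and $\hat m\ge1$. Since $\LL_1=0$, for $M\ge2$ we have
\[
\mu\ge\EE[\max(0,\LL_2)]=\sqrt{\EE[D_2(X)^2]/(2\pi)}>0,
\]
with equality in the first step when $M=2$.

Finally, $p(X_{n+1}|X^n)=Z_{n+1}(1)/Z_n(1)$ gives the familiar identity $\EE[G_n(1)]=\EE[F_{n+1}(1)]-\EE[F_n(1)]$ \cite{Levin}. If $\sqrt n(\EE[G_n(1)]-L_0)\to c\in[-\infty,\infty]$, summation gives $(\EE[F_n(1)]-nL_0)/\sqrt n\to2c$. By \eqref{F}, $c=-\mu/2$, which is \eqref{G}.
\end{proof}

\noindent{\bf Remark.} One may also read $\alpha_i$ in \cite{NW} as the finite-sample probability that $p_i$ has the largest likelihood, with any rule for ties. The indicator of this event lies between two piecewise linear functions of $S_{ni}-\max_{j\ne i}S_{nj}$ that have slope at most $n^{-1/4}$ and agree outside $[-n^{1/4},n^{1/4}]$. By Lemma \ref{two}, the two readings differ by $O(n^{-1/4})$, so \eqref{F} holds for both.

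\section{Examples}

The proof is complete, and this section only shows that two hypotheses of the Theorem are needed. In both examples, $W_1=[1,2]$, $W_2=[-2,-1]$, and the prior is uniform. The optimal parameters are $\pm1$, and $\lambda_i=m_i=1$ and $\mu=\sqrt{2/\pi}$.

\medskip\noindent{\bf Example 1. No moment of order less than three suffices in (C).}
Fix $2<s<3$. Let $p(x|w)$ be the density of $N(w,1)$, and let $X=\sqrt\tau\,\varepsilon$. Here $\varepsilon$ is standard normal, and $\tau$ is an independent Pareto variable with mean $1$ and $\PP(\tau>t)\asymp t^{-s/2}$. Then $K(w)=(w^2-1)/2$, and (A), (B), (D) hold. The variable $D_2=-2X$ has all moments of order less than $s$.

Let $T_n=\tau_1+\dots+\tau_n$. Inequality \eqref{max} does not use (C), and it gives
\[
\EE[F_n(1)]=nL_0-\EE\bigl[|X_1+\dots+X_n|\bigr]+\log n+O(1)=nL_0-\mu\EE[\sqrt{T_n}]+\log n+O(1).
\]
By the law of large numbers, $\sqrt n-\EE[\sqrt{T_n}]=o(\sqrt n)$. On the other hand, for some $c>0$ and all large $n$,
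\[
\sqrt n-\EE[\sqrt{T_n}]=\frac{\EE[(\sqrt{T_n}-\sqrt n)^2]}{2\sqrt n}\ge\frac{\sqrt n}2\,\PP\bigl(\max_{j\le n}\tau_j\ge4n\bigr)\ge c\,n^{(3-s)/2}.
\]
Thus \eqref{F} fails for every choice of its constants.

\medskip\noindent{\bf Example 2. The existence of an expansion must be assumed in \eqref{G}.}
Let $q$ be uniform on $[-1,1]$, and let $p(x|w)=e^{w\operatorname{sgn}x}/(2\cosh w)$ there. Conditions (A)--(D) hold. Put $U_n=\sum_{j\le n}\operatorname{sgn}X_j$. The posterior density of $u=|w|$ is proportional to $\cosh(uU_n)/\cosh^nu$, and
\[
G_n(1)=\log2-\tfrac12\log(1-\theta_n^2),
\]
where $\theta_n$ is the posterior mean of $\tanh u\,\tanh(uU_n)$.

Outside an event of probability at most $4/n$, we have $|U_n|\le n/2$. The logarithmic derivative of the posterior density is then at most $-n/4$, so the posterior mean of $u-1$ is at most $4/n$. Hence $\theta_n=\tanh1\,\tanh U_n+O(1/n)$ there. Since $|\theta_n|\le\tanh2$ always,
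\[
\EE[G_n(1)]=L_0-\EE[g(U_n)]+O(1/n),\qquad g(k)=\frac12\log\Bigl(1+\frac{\sinh^21}{\cosh^2k}\Bigr)>0.
\]
Along even $n$, Stirling's formula gives $\sqrt n\,\PP(U_n=k)\to\mu$ for each even $k$. The lower limit of $\sqrt n(L_0-\EE[G_n(1)])$ along even $n$ is therefore at least $\mu(g(0)+2g(2))>0.52\mu$, and \eqref{G} fails.

\section{Discussion}

In \cite{NW}, the integral over each $W_i$ is split into a near part and a far part. The near part is evaluated by eq.~(28) there, which rests on the standard form of the likelihood on a resolved manifold and on the asymptotics of the state density. Taking expectations further requires the convergence of empirical processes and of the second moments of their suprema. Lemma \ref{one} replaces all of this, and \eqref{max} replaces the three-term decomposition. Resolution of singularities is left only in the deterministic fact that the constants $\lambda_i,m_i$ exist. We give up the limit law of the bounded remainder, which the Theorem does not assert.

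The passage to a Gaussian maximum is justified in \cite{NW} by the central limit theorem, which by itself gives an error $o(\sqrt n)$. Lemma \ref{two} supplies the bounded error that \eqref{F} requires.

Several ideas above are due to others. The decomposition of $W$ and the reduction to a maximum come from \cite{NW}. Bounding the free energy by deterministic integrals and a normalized supremum goes back to Watanabe \cite{W01}, as does the use of power series with coefficients in a function space. He controls that supremum through the ideal structure of analytic functions in \cite{W01}, and through resolution of singularities in \cite{W09}. Bhattacharya, Pati and Plummer \cite{BPP} gave probabilistic bounds for the marginal likelihood in normal crossing form. Testing inequalities between analytic functions along arcs is classical; see \cite{BR}. The contribution here is to apply that test to the projected vector $v(w)$, after which the supremum is bounded by the Cauchy--Schwarz inequality and one variance computation.

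\section{Conclusion}

We proved the free energy expansion for finitely many optimal distributions from two short inequalities, and deduced the formula for the generalization loss. The argument needs only analyticity in $L^2(q)$ and third moments of the log ratios of the optimal densities. Infinitely many optimal distributions, which the derivation in \cite{NW} also leaves aside, would require a further argument.

\section*{Appendix}

We prove Lemma \ref{two} by Lindeberg's replacement method \cite{Lindeberg} with an induction in the manner of Bergstr\"om \cite{Bergstrom}. Rai\v c \cite{Raic} obtains the bound by Stein's method.

Restrict to the linear span of the support of $D(X)$, and choose coordinates in which the covariance is the identity. This changes Lipschitz constants by a fixed factor. Let $B_t\sim N(0,tI)$ be independent of the sample, and put
\[
h_t(x)=\EE[h(x+B_t)],\qquad \delta_k=\sup_h\bigl|\EE[h(S_k)]-\EE[h(B_k)]\bigr|,
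\]
where $h$ ranges over $1$-Lipschitz functions. Each $\delta_k$ is finite, $\delta_0=0$, and $|h_t-h|\le\sqrt{Mt}$.

Place one derivative on $h$ and the others on the Gaussian density. This shows that every third partial derivative $\partial^3h_t$ is bounded by $C/t$ and is $Ct^{-3/2}$-Lipschitz. Since $\EE[\partial^3h_t(B_k+y)]=\partial^3h_{t+k}(y)$, we obtain
\begin{equation}\label{third}
\bigl|\EE[\partial^3h_t(S_k+y)]\bigr|\le\frac C{t+k}+\frac{C\delta_k}{t^{3/2}}\qquad\text{for all }y.
\end{equation}

Fix $T\ge1$ and let $g_k(y)=\EE[h_{T+n-k-1}(S_k+y)]$. Replacing one summand at a time gives
\[
\EE[h_T(S_n)]-\EE[h_T(B_n)]=\sum_{k=0}^{n-1}\bigl(\EE[g_k(D(X))]-\EE[g_k(B_1)]\bigr).
\]
The vectors $D(X)$ and $B_1$ have equal first and second moments and finite third moments. By Taylor's formula and \eqref{third}, the $k$th term is at most $C/n+C\delta_k(T+n-k-1)^{-3/2}$ in absolute value. Summing over $k$,
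\[
\delta_n\le2\sqrt{MT}+C+\frac C{\sqrt T}\max_{k<n}\delta_k ,
\]
with $C$ independent of $n$ and $T$. Choose $T$ so that $C/\sqrt T\le1/2$. Induction on $n$ then gives $\delta_n\le4\sqrt{MT}+2C$ for all $n$. \qed

\end{document}
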